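# Sound Algorithms on an Uneven Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm rarely thinks equally long in every position. We ask how sound it can be in a two-player zero-sum imperfect information game when its time budgets lie in $[T,KT]$, with $K>1$ known and $T$ unknown. The game tree is fixed, payoffs in $[0,1]$ are learned by sampling, and guarantees are worst case over payoffs. Equal budgets allow $\epsilon$-soundness with $\epsilon=O(T^{-1/2})$. For unequal budgets, the best guarantee achievable on every tree for all large $T$ is

$$\epsilon=\frac{(1+o(1))\ln K}{2\,\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots},$$

including the constant. Reading the payoffs digit by digit makes offline solving exponentially faster, yet only halves this bound. On Coordinated Matching Pennies, every sampling algorithm that is locally consistent at the Monte Carlo rate loses a constant amount at arbitrarily large budgets. Finally, we classify the trees in which the opponent knows whether the algorithm has moved yet. Depending on a cycle condition, history-dependent budgets either force a rate of the above order or cost only a constant factor in time.

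## 1 Introduction

Game programs have long been built to answer whenever their time runs out. Iterative deepening gave this ability to chess programs (Slate and Atkin 1977). Online Outcome Sampling (OOS) brought it to equilibrium search with imperfect information (Lisý, Lanctot and Bowling 2015).

Šustr et al. (2020) showed that such an algorithm cannot be judged one decision at a time. It may be *locally consistent*, agreeing with some approximate equilibrium at each information state, without being *sound* against an adversary. They note that OOS may draw different numbers of samples in different states, and they emulate its inconsistent runs by altering the initial regrets.

We ask what unequal thinking time costs when the algorithm is designed to withstand it. The algorithm is told its current budget. It also knows that its budget in any other state would have been within a factor $K$ of this one. One might expect to lose a constant factor in time. We show that the worst-case rate instead drops from polynomial to roughly $1/\ln T$.

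The cause is a speed limit. Further thought can reveal a tiny advantage of a distant strategy, so an algorithm that converges must eventually move there. While it moves, states with more time run ahead of states with less, and the opponent profits from the mismatch. The move must therefore be spread over very many time scales.

We first show the effect in a small example. We then determine the optimal worst-case rate and its constant, for payoffs that are either sampled or read digit by digit. Next we prove that, under sampling and unequal budgets, local consistency at rate $O(t^{-1/2})$ *forces* unsoundness on Coordinated Matching Pennies. Lastly, assuming that the opponent knows whether the algorithm has moved, we identify exactly which trees are affected.

## 2 Background

We use finite two-player zero-sum extensive-form games with perfect recall. The algorithm controls **the player**, who maximizes, against **the opponent**. A **tree** consists of everything except the payoffs. Its chance probabilities are positive and rational, and each decision has at least two actions. We write $Z$ for the terminal histories and $\pi_c(h)$ for the product of the chance probabilities leading to $h$.

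For payoffs $u\in[0,1]^Z$, let $u(x,y)$ be the expected payoff of strategies $x,y$, and let $u^*$ be the game value. The **guarantee** of $x$ is $\min_y u(x,y)$. Its **exploitability** $\mathrm{expl}(x)$ is $u^*$ minus its guarantee.

An **opening** is a history at which the player acts for the first time. An **entry** is an information state consisting of openings. A **splice** of strategies $x,x'$ follows $x$ from some of the openings onward and $x'$ from the others.

An online algorithm may be randomized and may keep state within and between matches. We use the soundness notion of Šustr et al. in its response-game form. An algorithm is **$(k,\epsilon)$-sound** if, for every $k'\ge k$ and every opponent, its expected average reward over $k'$ matches is at least $u^*-\epsilon$. It is **$\epsilon$-sound** if this holds with $k=1$.

## 3 Online Algorithm on a Clock

### 3.1 Coordinated Matching Pennies

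In $\mathrm{CMP}_m$, the opponent secretly chooses a nonempty proper subset $B$ of $\{1,\dots,m\}$. A fair public coin puts the player in state $s_1$ or $s_2$, where it chooses $a\in\{1,\dots,m\}$. Let $W=1$ if $a\in B$ in $s_1$ or $a\notin B$ in $s_2$, and let $W=0$ otherwise. If the player uses distributions $p$ and $q$ in the two states, then

$$\mathbb E\,W=\tfrac12\bigl(1+p(B)-q(B)\bigr).\tag{1}$$

With payoff $W$, a strategy is thus optimal exactly when $p=q$. Up to relabeling and scaling, $\mathrm{CMP}_2$ is the Coordinated Matching Pennies of Šustr et al.

### 3.2 Naive Stopping

Even a deterministic solver, run identically in all states, can be exploited through its stopping time.

**Example 1.** In $\mathrm{CMP}_2$ with payoff $W$, give the opponent a third hidden action that pays the player $4-a$. Everywhere, add a bonus $\delta=1/(6T)$ for $a=2$, where $T$ is a positive integer. (These payoffs are not normalized.) Run CFR (Zinkevich et al. 2007) with simultaneous updates, zero initial regrets and uniform initial strategies.

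By induction, the player behaves identically in both states, and from iteration 2 the opponent mixes its two original actions evenly. Let $R_1,R_2$ be twice the player's cumulative regrets in either state. For $t\le T$ we have $R_1>0$ and $R_2=\delta(t-\frac12)-\frac16<0$. For all $t$ we have $R_2-R_1=t\delta-\frac13$, so $R_2\ge R_1$ once $t\ge2T$.

The average probability of action 2 is therefore $1/(2T)$ after $T$ iterations and at least $1/4$ after $4T$. Stop after $T$ iterations in $s_1$ and after $4T$ in $s_2$. By (1), the reply $B=\{2\}$ then inflicts a loss of at least $\frac18-\frac1{4T}$.

### 3.3 Online Settings

The algorithm knows the tree and learns the payoffs in **steps**. We consider two access models, indexed by $d$.

- **Sampling** ($d=1$). A step names $z\in Z$ and returns an independent Bernoulli variable with mean $u(z)$.
- **Reading** ($d=2$). The $i$-th step returns $\lfloor 2^iu(z)\rfloor$ for all $z$.

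All other computation is free. A program that scans binary payoffs from the leading digit learns no faster than in the reading model.

After $t$ steps one can form an estimate $\hat u_t$ with $\mathbb E\|\hat u_t-u\|_\infty\le\eta(t)$. Here $\eta$ is nonincreasing, and is $O(t^{-1/2})$ for sampling and $O(2^{-t})$ for reading. An optimal strategy $x_t$ for $\hat u_t$ satisfies $\mathbb E\,\mathrm{expl}(x_t)\le2\eta(t)$. Step counts are rounded down, and asymptotic notation may depend on the tree and on $K$.

**Definition 2.** Fix $K>1$. For $T\ge1$, a **$T$-clock** assigns a budget $\tau(h)\in[T,KT]$ to each history $h$ at which the player acts. At $h$, the algorithm is told its information state and $\tau(h)$, and may take up to $\tau(h)$ steps. It knows $K$, but neither $T$ nor the rest of the clock. We write $\epsilon_\Omega(T)$ for the least $\epsilon$ such that algorithm $\Omega$ is $\epsilon$-sound for all payoffs and all $T$-clocks.

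An algorithm is **anytime** if it need not learn its budget before the budget expires. Our algorithms are anytime, but our lower bounds do not require this. If $T$ were known, or all budgets were equal, following $x_T$ would be $2\eta(T)$-sound.

## 4 Relating Soundness and Thinking Time

Define $L(t)=1$ for $1\le t\le e$, and $L(t)=\ln t\cdot L(\ln t)$ for $t>e$. Thus

$$L(t)=\ln t\cdot\ln\ln t\cdot\ln\ln\ln t\cdots,$$

where the product runs over the iterated logarithms that exceed 1. The function $L$ is nondecreasing. Induction gives $L(t)\le t$, and hence $L(t)\le\ln t\,(\ln\ln t)^2$ for large $t$.

Let $\Lambda(t)=\int_1^t ds/(sL(s))$. For $t\ge1$, substitution and monotonicity give

$$\Lambda(e^t)=\Lambda(t)+1,\qquad \frac{\ln K}{L(Kt)}\le\Lambda(Kt)-\Lambda(t)\le\frac{\ln K}{L(t)}.\tag{2}$$

So $\Lambda$ counts exponentiations. It barely notices powers: for $\alpha>1$ and $t>e^e$,

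$$\Lambda(t^\alpha)-\Lambda(t)=\Lambda(\alpha\ln t)-\Lambda(\ln t)\le\frac{\ln\alpha}{\ln\ln t}.\tag{3}$$

### 4.1 Random Checkpoints

Put $\Phi=\Lambda+\ln(1+\Lambda)$. The algorithm `Checkpoint` starts afresh in every match:

- Draw $U$ uniformly from $[0,d)$. Call $c\ge1$ a **checkpoint** if $\Phi(c)\in U+d\mathbb Z$.
- At the first decision, compute the strategies $x_t$ until time expires. Adopt $x_c$ for the last checkpoint $c$ reached, or any strategy if there was none.
- Follow the adopted strategy for the rest of the match.

Unless a checkpoint falls in $(T,KT]$, the adopted strategy does not depend on the opening. The following lemma handles the remaining case.

**Lemma 3.** Against any opponent strategy, a splice of $x$ and $x'$ earns at least $u^*-\frac12\bigl(1+\mathrm{expl}(x)+\mathrm{expl}(x')\bigr)$.

*Proof.* Let $g$ be its payoff against $y$, and let $\bar g$ be the payoff of the splice with $x$ and $x'$ exchanged. Each terminal history follows at most one opening, so $g+\bar g=u(x,y)+u(x',y)$. Since $g\ge0$ and $\bar g\le1$, we get $2g\ge g\ge 2u^*-\mathrm{expl}(x)-\mathrm{expl}(x')-1$. ∎

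**Theorem 4.** On every tree, in both access models and for every $K>1$, `Checkpoint` satisfies

$$\epsilon_\Omega(T)\le(1+o(1))\frac{\ln K}{2d\,L(T)}.$$

*Proof.* By (2), for large $T$ the interval $(T,KT]$ contains at most one checkpoint. It contains one with probability

$$\theta=\frac{\Phi(KT)-\Phi(T)}d\le(1+o(1))\frac{\ln K}{d\,L(T)}.$$

Every checkpoint that can be adopted is at least $c_T=\Phi^{-1}(\Phi(T)-d)$.

We may draw $U$ and the whole sequence $(x_t)$ before the match. They are independent of each other and of the opponent's strategy in that match. The algorithm then plays a splice of two checkpoint strategies with probability at most $\theta$, and a single one otherwise. Lemma 3 gives

$$\epsilon_\Omega(T)\le\theta/2+2\eta(c_T).$$

It remains to bound $c_T$. Let $\ell=\ln T$ if $d=1$, and $\ell=\ln\ln T$ if $d=2$. Then $\Lambda(T)=\Lambda(\ell)+d$, so

$$\Phi(c_T)-\Phi(\ell)=\ln\Bigl(1+\frac d{1+\Lambda(\ell)}\Bigr)\ge\frac1{2+\Lambda(\ell)}\ge\frac1{4+\ln\ln\ln\ell}.$$

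The last step uses $\Lambda(\ell)=2+\Lambda(\ln\ln\ell)$ and $\Lambda(t)\le\ln t$. On the other hand, (3) gives $\Phi(\ell^\alpha)-\Phi(\ell)\le2\ln\alpha/\ln\ln\ell$. Hence $c_T\ge\ell^\alpha$ for each fixed $\alpha$ and all large $T$. Taking $\alpha=4$ gives $\eta(c_T)=O((\ln T)^{-2})=o(1/L(T))$ in both models. ∎

Since $\alpha$ is arbitrary, the theorem survives any polynomial slowdown of the solver. In particular, it holds when solving the linear programs for $x_t$ is charged to the budget.

### 4.2 Optimality

`Checkpoint` discards almost all of its work, yet its guarantee cannot be improved in general. The remaining theorems are proved in the Appendix.

**Theorem 5.** In both access models, every algorithm on the tree of $\mathrm{CMP}_m$ satisfies

$$\limsup_{T\to\infty}\ \epsilon_\Omega(T)L(T)\ge\Bigl(1-\frac1m\Bigr)\frac{\ln K}{2d}.$$

This holds even if the clock may depend only on the public coin.

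**Corollary 6.** In both access models,

$$\sup_{\text{trees}}\ \inf_\Omega\ \limsup_{T\to\infty}\ \epsilon_\Omega(T)L(T)=\frac{\ln K}{2d}.$$

**Remark 7.** Our lower bounds are minimax statements. The hard payoffs vary with $T$, and we claim no such rate for one fixed payoff vector. The $\limsup$ is necessary, since sparse deterministic checkpoints do well whenever $[T,KT]$ misses them. All the losses occur in the first match, after which the opponent can play optimally. The lower bounds therefore also hold for $(k,\epsilon)$-soundness, divided by $k$.

## 5 Relating Soundness and Local Consistency

Šustr et al. proved that local consistency does not imply soundness. On an uneven clock, sufficiently fast local consistency excludes it.

**Definition 8.** An algorithm on the tree of $\mathrm{CMP}_2$ is **locally consistent at rate $C/\sqrt t$** if the following holds for all payoffs in $[\frac18,\frac78]$, both states $s$ and all budgets $t$. Its action in the first match is drawn from $x(s)$, for a random strategy $x$ with $\mathbb E\,\mathrm{expl}(x)\le C/\sqrt t$. The law of $x$ may depend on $s$.

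**Theorem 9.** Let $\Omega$ be a sampling algorithm on the tree of $\mathrm{CMP}_2$ that is locally consistent at rate $C/\sqrt t$, with $C\ge1$. Put $N=\lceil2\log_K(128C)\rceil$. For every $T_0\ge1$, there is a $T\in[T_0,K^NT_0]$ with

$$\epsilon_\Omega(T)\ge\frac1{32N}.$$

This holds even if the clock may depend only on the public coin.

Šustr et al. model OOS as outcome-sampling MCCFR biased toward the current state. If all terminal sampling probabilities are bounded below, its average regret is $O(1/\sqrt{\rho t})$ with probability $1-\rho$ (Lanctot et al. 2009, Theorem 5). Integrating over $\rho$ verifies Definition 8. Here the Bernoulli payoff is a final chance move, whose probability cancels from the importance weights. Theorem 9 thus applies to this algorithm for every $K>1$, with its initial regrets untouched.

## 6 Relating Soundness and Game Structure

We now ask which trees are affected. In this section, the opponent knows whether the player has moved. That is, each of its information states is either **early**, with no history following an opening, or **late**, with every history following one. This holds whenever the order of moves is public.

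Build a rooted tree $F$ from the opponent's action sequences, with the empty sequence as its root. The children of a sequence $\sigma$ are the early states and the openings at which the opponent's sequence is $\sigma$. The children of an early state $J$ are the sequences $Ja$, joined to $J$ by **action edges**. Openings are leaves. Let $\Gamma$ be the multigraph obtained by merging the openings of each entry into one vertex.

**Definition 10.** A tree is **tangled** if at least one of the following holds.

1. Some late state contains histories that follow two different entries.
2. $\Gamma$ has a cycle that uses at most one action edge of each early state. Two parallel edges count as a cycle.

Perfect information games and ordinary Matching Pennies are not tangled. Kuhn Poker, played as the first mover, meets the first condition. $\mathrm{CMP}_2$ meets the second, through the four-cycle formed by $s_1$, $s_2$ and the opponent's two actions.

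**Theorem 11.** Consider a tree with $n\ge1$ entries in which the opponent knows whether the player has moved. In both access models:

- (a) If the tree is not tangled, an anytime algorithm that knows $K$ achieves $\epsilon_\Omega(T)\le6\eta(T/K^{2n})$ for all $T\ge K^{2n}$.
- (b) If the tree is tangled, then $0<\inf_\Omega\limsup_{T\to\infty}\epsilon_\Omega(T)L(T)\le\ln K/(2d)$.

In (a), the algorithm passes from an old solution to a new one by changing one entry at a time, in an order that collects gains before it spends them. In (b), the first condition needs only clocks that depend on the player's own information. For the second we use clocks that depend on the history, as Definition 2 allows.

## 7 Related literature

The closest work is Šustr et al. (2020), from which we take soundness, local consistency and $\mathrm{CMP}_2$. Their negative results concern particular algorithms, and their evidence about OOS is experimental. Zhang and Sandholm (2021) show that knowledge-limited subgame solving can also be unsafe because it tailors its computation to the current information state. We know of no earlier lower bound for all algorithms that is caused by unequal budgets.

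Russell and Zilberstein (1991) turn a fixed-budget algorithm into an interruptible one at a factor 4 in time. Applied at each state, their construction preserves local consistency. Theorem 5 rules out an analogue for soundness. Zhang et al. (2023) use regularization to make saddle-point solvers reproducible at nearly optimal speed, but their runs share a target accuracy. Jakobsen, Sørensen and Conitzer (2016) study the information that timing leaks, and also encounter towers of exponentials. The clock in Theorem 5 leaks nothing about hidden moves.

Several of our tools have precedents. Randomly shifted thresholds are standard in online bidding (Chrobak et al. 2008) and replicable learning (Impagliazzo et al. 2022). Chains of overlapping uncertainty obstruct coordination in Rubinstein (1989) and Halpern and Moses (1990). Iterated logarithms of this kind arise in unbounded search (Bentley and Yao 1976). The cycle condition in Definition 10 is modeled on the acyclicity criterion for proof nets (Danos and Regnier 1989), which Asperti (1995) interprets as the absence of deadlock.

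## 8 Conclusion

We determined how sound an online algorithm can be when it knows its budgets in other states only up to a constant factor. In the worst case over trees and payoffs, the answer is $(1+o(1))\ln K/(2d\,L(T))$, and an exponentially faster solver gains only a factor of two. A budget fixed in advance for all states restores the offline rate, and so does knowledge of $T$. The classification remains open for clocks restricted to the player's own information, and for trees in which the opponent may not know whether the player has moved.

## Appendix: Proofs of Theorems

### A.1 The speed limit

A **probe** starts the algorithm in its initial state and presents the player's decisions along a path of the tree, each with budget $t$. The path is fixed or drawn from a fixed distribution. The probe stops if the algorithm leaves the path, and it classifies the observed actions into one of $m$ outcomes. Let $r_j(t,u)$ be the probability of outcome $j$ under payoffs $u$.

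In the next lemma, (A) limits how fast the algorithm can move, and (B) requires it to arrive.

**Lemma 12.** Fix an algorithm, a probe, rational payoffs $u^0\in(0,1)^Z$ and sets $Z_1,\dots,Z_m\subseteq Z$. Put $u^{j,\delta}=u^0+\delta\mathbf 1_{Z\setminus Z_j}$. Let $\epsilon(T)$ be a function and $\kappa,\kappa'>0$. Suppose that for all $j$, all small $\delta>0$ and all $T\ge1$, the function $r(t)=r_j(t,u^{j,\delta})$ satisfies

$$\epsilon(T)\ge\kappa\,\bigl(r(KT)-r(T)\bigr),\tag{A}$$

$$\epsilon(T)\ge\kappa'\delta\,\bigl(1-r(T)\bigr).\tag{B}$$

Then $\limsup_{T\to\infty}\epsilon(T)L(T)\ge\kappa(1-1/m)\ln K/d$.

*Proof.* Suppose that $\epsilon(T)\le c/L(T)$ for all large $T$. Let $T_0\to\infty$. Set $\delta=1/T_0$ for sampling and $\delta=\exp(-T_0^2)$ for reading. Choose $j$ with $r_j(T_0,u^0)\le1/m$.

With budget $T_0$, the probe takes $O(T_0)$ steps. These cannot distinguish $u^{j,\delta}$ from $u^0$:

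- Under sampling, the Kullback–Leibler divergence between the transcripts is $O(T_0\delta^2)=o(1)$ by the chain rule.
- Under reading, a rational with denominator $Q$ lies at least $2^{-i}/Q$ below the next larger multiple of $2^{-i}$. The digits read are therefore identical for large $T_0$.

In both cases $r(T_0)\le1/m+o(1)$.

Let $T_i=K^iT_0$, and let $N$ be the first index with $T_N\ge\exp(\delta^{-2})$. Then $L(T_N)\ge\delta^{-2}$, so (B) gives $1-r(T_N)\le c\delta/\kappa'=o(1)$. Summing (A) and using (2),

$$\kappa\Bigl(1-\frac1m-o(1)\Bigr)\le\sum_{i=0}^{N-1}\frac c{L(T_i)}\le\frac c{L(T_0)}+\frac c{\ln K}\bigl(\Lambda(T_{N-1})-\Lambda(T_0)\bigr).$$

Finally, $\Lambda(T_{N-1})\le\Lambda(\exp(\delta^{-2}))$. The right side equals $1+\Lambda(T_0^2)$ for sampling and $2+\Lambda(2T_0^2)$ for reading. By (3), it is $\Lambda(T_0)+d+o(1)$. Hence $\kappa(1-1/m)\le cd/\ln K$. ∎

### A.2 Proof of Theorem 5

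Fix a rational $\gamma\in(0,\frac14]$ and let $u^0=\gamma+(1-2\gamma)W$. Let $Z_j$ be the terminal histories with $a\ne j$, and take $0<\delta\le\gamma$. Under $u^{j,\delta}$, always playing $j$ guarantees $\frac12+\delta$.

The probe presents a uniformly random state and records the action. Under $u^{j,\delta}$, let $p(t)$ and $q(t)$ be the probabilities of playing $j$ with budget $t$ in $s_1$ and $s_2$. Then $r=(p+q)/2$.

Give budget $T$ to $s_1$ and $KT$ to $s_2$, and let the opponent choose $B=\{j\}$. By (1), the loss in the first match is at least

$$(\tfrac12-\gamma)\bigl(q(KT)-p(T)\bigr).$$

With the budgets exchanged and $B$ complemented, it is at least

$$(\tfrac12-\gamma)\bigl(p(KT)-q(T)\bigr).$$

Averaging gives (A) with $\kappa=\frac12-\gamma$.

Now give budget $T$ to both states, and let the opponent mix these two sets evenly. The algorithm earns $\frac12+\delta r(T)$, which gives (B) with $\kappa'=1$. Apply Lemma 12 and let $\gamma\to0$. ∎

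### A.3 Proof of Theorem 9

Use the preceding construction with $m=2$, $\gamma=\frac14$ and $\delta=1/(8\sqrt{T_0})$. Choose $j$ with $r_j(T_0,u^0)\le\frac12$.

Bounding Kullback–Leibler divergence by $\chi^2$-divergence, each sample contributes at most $16\delta^2/3$. The total over $T_0$ samples is at most $1/12$. Pinsker's inequality gives $r(T_0)\le\frac12+\sqrt{1/24}<\frac34$.

The evenly mixing opponent shows that $\mathrm{expl}(x)\ge\frac\delta2(1-x(j\mid s))$ for every strategy $x$ and either state $s$. Local consistency therefore gives

$$1-r(t)\le\frac{2C}{\delta\sqrt t}=16C\sqrt{T_0/t}.$$

Thus $r(K^NT_0)\ge\frac78$. Some $T=K^iT_0$ with $0\le i<N$ then has $r(KT)-r(T)\ge1/(8N)$. Inequality (A), with $\kappa=\frac14$, completes the proof. ∎

### A.4 Proof of Theorem 11(a)

**Lemma 13.** Suppose the tree is not tangled. Fix payoffs and strategies $x^0,x^1$. For an ordering of the entries, let $X_i$ follow $x^1$ from the first $i$ entries and $x^0$ from the rest. There is an ordering such that, for every $i$, every splice of $X_{i-1}$ and $X_i$ guarantees at least the smaller of the guarantees of $x^0$ and $x^1$.

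*Proof.* Each late state follows a single opening. Indeed, two openings preceding the same late state have the same opponent sequence, by perfect recall. If they lie in different entries, the first condition of Definition 10 holds. If they lie in one entry, they give parallel edges.

The guarantee of a splice is therefore the root value of the following recursion on $F$.

- At an opening $h$, $V(h)$ is $\pi_c(h)$ times the payoff from $h$ against the opponent's best continuation.
- At an early state, $V$ is the minimum over its children.
- At a sequence, $V$ is the sum over its children, plus a constant for the terminal histories in which the player never acts.

Write $V^0,V^1$ for the values under $x^0,x^1$.

Orient the edge from a node $v$ to its parent upward if $V^1(v)>V^0(v)$, and downward if $V^1(v)<V^0(v)$. Delete it if the values agree. At each early state, keep only the action edges that point the same way, up or down, as its parent edge. Keep none if the parent edge was deleted.

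In $\Gamma$, the surviving action edges of an early state all enter it or all leave it. A simple directed cycle would use at most one of them, and the tree would be tangled. So we can order the vertices of $\Gamma$ with every surviving edge pointing forward. Order the entries accordingly.

Let $s$ be the $i$-th entry, and consider a splice of $X_{i-1}$ and $X_i$. We claim that

$$V(v)\ge V^1(v)\ \text{ if $v$ precedes $s$},\qquad V(v)\ge V^0(v)\ \text{ if $v$ follows $s$}.$$

Openings in $s$ have one of the two values, so the claim gives $V\ge\min(V^0,V^1)$ at every node. At the root, this is the lemma.

The claim is clear at openings, and we proceed upward by induction. Let $v$ be an internal node preceding $s$, and let $c$ be a child of $v$. If $V^1(c)\le V^0(c)$, then $V(c)\ge V^1(c)$ by induction. If $V^1(c)>V^0(c)$ and the edge from $c$ survives, then $c$ precedes $v$, and again $V(c)\ge V^1(c)$. This settles sequences, and also early states with $V^1(v)>V^0(v)$.

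At an early state with $V^1(v)\le V^0(v)$, every child satisfies

$$V(c)\ge\min\bigl(V^0(c),V^1(c)\bigr)\ge\min\bigl(V^0(v),V^1(v)\bigr)=V^1(v).$$

For nodes following $s$, exchange $x^0$ with $x^1$ and reverse the order. ∎

We now define the algorithm, which starts afresh in each match. For $k\ge1$, put $t=K^{(k-1)n}$ and $t'=K^{kn}$. Apply Lemma 13 to $x^0=x_t$ and $x^1=x_{t'}$, with payoffs $\hat u_{t'}$. If the first budget of the match lies in $[K^{kn+i},K^{kn+i+1})$ with $0\le i<n$, follow $X_i$ throughout the match. For budgets below $K^n$, play arbitrarily.

The range $[T,KT]$ meets two consecutive such intervals, and $X_n$ for $k$ equals $X_0$ for $k+1$. So under any $T$-clock with $T\ge K^{2n}$, the algorithm plays a splice covered by the lemma, with $t\ge T/K^{2n}$.

Let $e=\|\hat u_t-u\|_\infty$ and $e'=\|\hat u_{t'}-u\|_\infty$. Both $x_t$ and $x_{t'}$ have exploitability at most $2\max(e,e')$. Passing from $u$ to $\hat u_{t'}$ and back costs at most $2e'$ more. The expected loss is thus at most $\mathbb E[2e+4e']\le6\eta(T/K^{2n})$. ∎

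### A.5 Proof of Theorem 11(b)

The upper bound is Theorem 4. For the lower bound, we apply Lemma 12 with $m=2$.

We attach rational payments to actions at histories, and let $g(z)$ be their sum along $z$. We put $u^0=\frac12+\beta g$, with $\beta>0$ rational and small enough that $u^0\in(0,1)^Z$. For each $j$, we will exhibit a strategy that guarantees $\mathbb E g\ge0$ and never ends in $Z_j$. The value of $u^{j,\delta}$ is then at least $\frac12+\delta$. So for any $T$-clock and any opponent in the first match under $u^{j,\delta}$,

$$\epsilon_\Omega(T)\ge-\beta\,\mathbb E g+\delta\Pr[Z_j].\tag{4}$$

**First condition.** Let a late state $J$ contain histories $w,w'$ that follow different entries, and let $b,b'$ be two of its actions. For $b$, pay $1/\pi_c(w)$ at $w$ and $-1/\pi_c(w')$ at $w'$. For $b'$, pay the negatives.

Let $p$ and $q$ be the probabilities that the player takes all of its own actions on the paths to $w$ and $w'$. Let $y(Jb)$ be the probability that the opponent plays the whole sequence $Jb$. Then

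$$\mathbb E g=\bigl(y(Jb)-y(Jb')\bigr)(p-q).$$

The probe presents the path to $w$. Its outcome is 1 if the algorithm stays on the path, and 2 otherwise. Let $Z_1$ be the terminal histories that leave this path at an action of the player, and let $Z_2$ be those that follow $w$. Since the entries differ, there are strategies with $p=q=1$ and with $p=q=0$. They guarantee $\mathbb Eg=0$ and avoid $Z_1$ and $Z_2$, respectively.

Let the opponent play toward $J$. Give budget $t\in\{T,KT\}$ to all decisions from the entry of $w$ onward, and $T$ to the others. Choosing the better of $b,b'$ in (4) yields $\epsilon_\Omega(T)\ge\beta|p(t)-q(T)|$. The triangle inequality gives (A) with $\kappa=\beta/2$.

With all budgets equal to $T$ and an even mixture of $b,b'$, we have $\mathbb Eg=0$ and $\Pr[Z_j]\ge\pi_c(w)(1-r(T))$. This gives (B).

**Second condition.** Call an oriented subgraph of $\Gamma$ *admissible* if it has an edge, is strongly connected, and at each early state its edges all point up or all point down. The cycle of Definition 10, oriented cyclically, is admissible. Let $D$ be a maximal admissible subgraph. By strong connectivity, each early state in $D$ has its parent edge and some action edge in $D$.

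Call $Ja$ *forbidden* if $J$ is in $D$ but its edge to $Ja$ is not. No node of $F$ at or below a forbidden sequence represents a vertex of $D$. Otherwise, take such a node $v$ closest to $Ja$. It is not an early state, since its parent would be closer. Add the path between $J$ and $v$, oriented like the other edges at $J$. The result is a larger admissible subgraph, a contradiction.

Summing directed cycles that cover $D$ gives an integer circulation that is positive on every edge of $D$. For a node $v$ of $F$, let $f(v)$ be the flow on its parent edge, counted positively upward. Put $f=0$ at the root and for edges outside $D$. Conservation of flow has two consequences:

- At each internal node, $f$ equals the sum of $f$ over the children.
- For each entry $s$, $\sum_{h\in s}f(h)=0$.

By the first, some opening has $f(h)\ne0$.

Define an opponent strategy $\bar y$ that chooses $a$ with probability $f(Ja)/f(J)$ at each early state $J$ in $D$, and plays uniformly elsewhere. Admissibility makes these valid probabilities. Let $\bar y(v)$ be the product of its action probabilities above $v$. Openings with $f(h)\ne0$ follow no forbidden action, so they have $\bar y(h)>0$.

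Mark one action in each entry. At each opening with $f(h)\neq0$, pay $f(h)/(\pi_c(h)\bar y(h))$ for the marked action. Also pay a large rational amount $M$ for every forbidden action of the opponent.

Never playing a marked action guarantees $\mathbb Eg\ge0$. We check that always playing it does too. Take a pure opponent strategy that uses no forbidden action at the states it reaches. By induction up $F$, the expected payments at or below each node $v$ that it reaches total $f(v)/\bar y(v)$:

- At an opening, this is the definition of the payments.
- At a sequence, it follows by summing over the children.
- At an early state in $D$, each allowed action has $f(Ja)/\bar y(Ja)=f(J)/\bar y(J)$.
- At any other early state, $f(J)$ and all $f(Ja)$ vanish.

The total at the root is thus zero. Any other pure strategy uses a forbidden action with positive probability, because the player cannot prevent an early state from being reached. For large $M$, it also gives $\mathbb Eg\ge0$.

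Choose an entry $s$ with $\varphi=\sum_{h\in s}\max(f(h),0)>0$. The probe presents $s$. Its outcome is 1 for the marked action and 2 otherwise. Let $Z_j$ be the terminal histories through $s$ whose action at $s$ does not give outcome $j$. The two strategies just considered avoid $Z_2$ and $Z_1$, respectively.

Against $\bar y$ we have $\mathbb Eg=\sum_hf(h)p_h$, where $p_h$ is the probability of the marked action at $h$. An entry whose openings all have the same budget contributes zero. Give budget $KT$ to the openings of $s$ with $f(h)<0$, and $T$ to all other decisions. Writing $p(t)$ for the probability of the marked action at $s$ with budget $t$,

$$\mathbb Eg=-\varphi\bigl(p(KT)-p(T)\bigr).$$

Using the openings with $f(h)>0$ instead reverses the sign. So (4) gives (A) with $\kappa=\beta\varphi$.

With all budgets equal to $T$, we have $\mathbb Eg=0$. Then (4) gives (B) with $\kappa'=\sum_{h\in s}\pi_c(h)\bar y(h)>0$.

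Under either condition, $\kappa$ does not depend on the algorithm, and Lemma 12 completes the proof. ∎
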